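# Computing an optimal single machine schedule with asymmetric setup times and a fixed number of colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ jobs on a single machine, each with a process temperature and one of $m$ colors. Within a color, setup times add up along the temperature scale, and heating may differ from cooling. Between colors they are arbitrary, subject only to the triangle inequality. We show that a schedule of minimum total setup time, with or without a bound on the number of color changes, can be computed in time $N^{O(m^2)}$. In particular, the asymmetric traveling salesman problem is polynomially solvable when the cities lie on a fixed number of two-way shortest paths. The quadratic exponent is optimal: under the Exponential Time Hypothesis, no algorithm runs in time $f(m)N^{o(m^2)}$. For symmetric setup times the running time drops to $N^{O(m\log m)}$.

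## 1 Introduction

Minimizing the total setup time on one machine is an asymmetric traveling salesman problem (TSP), so efficient exact algorithms depend on structure in the setup times (cf. [1, 2]). Two classical sources of structure are a single state variable, such as a temperature [3], and a small number of product families with identical jobs [4]. Leib, Heller and Kühn [5] encounter both at once in the calendering of flooring. They minimize the total temperature change under a bound on the number of color changes, solve the case of two colors, and ask about any fixed number of colors.

Their model treats all color changes alike and measures temperature in the same way for every color. On a real machine, cooling may be slower than heating, and both may depend on the compound. Cleaning may depend on the two colors, on their order and on both temperatures, and it may overlap with heating. In this work we ask how much must be known about such changeovers to compute an optimal schedule. The answer is that the triangle inequality suffices.

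The closest algorithmic results use specific symmetric distances. The Euclidean TSP is polynomial for cities on a fixed number of parallel or almost parallel lines [6], and on two perpendicular lines [7]. The rectilinear TSP is fixed-parameter tractable in the number of horizontal lines [8]. In graph theory, unweighted undirected graphs covered by few shortest paths have bounded pathwidth [9, 10], and graphs of linear growth have bounded treewidth [11]. With weights, a cover by shortest paths gives no such bound. For example, if all changeovers between two colors take the same long time, every graph on the jobs that induces these distances contains all edges between the two colors. We therefore bound the width of an optimal *schedule*. Asymmetry is the main obstacle, because the usual exchange arguments reverse a part of the schedule.

We obtain three results. First, some optimal schedule splits recursively into job sets that are each described by $O(m^2)$ jobs. Second, this yields an exact $N^{O(m^2)}$ algorithm. Third, the exponent cannot be improved under the Exponential Time Hypothesis (ETH), although it can for symmetric setups. Section 2 states the problem, Section 3 proves the decomposition, Section 4 gives the algorithm, and Section 5 gives the lower bound. Section 6 shows that weakening the assumptions makes two colors NP-hard.

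## 2 Problem Description

Let $P$ be a set of $N\ge2$ *jobs*. Job $p$ has a *color* $c(p)\in\{1,\dots,m\}$, where $m\ge2$, and a *temperature* $t(p)$. Jobs of the same color have distinct temperatures. Processing $q$ directly after $p$ takes a *setup time* $s(p,q)\ge0$, with $s(p,p)=0$. We assume:

- **(A1)** $s(p,u)\le s(p,q)+s(q,u)$ for all jobs $p,q,u$.
- **(A2)** Equality holds in (A1) if $p,q,u$ have the same color and $t(q)$ lies between $t(p)$ and $t(u)$.

Condition (A2) says that a change of temperature within a color, up or down, passes through the temperatures in between. For a sequence of jobs, possibly with repetitions, we define its *length* and its number of *color changes* by

$$T(p_1,\dots,p_n):=\sum_{i=1}^{n-1}s(p_i,p_{i+1}),\qquad C(p_1,\dots,p_n):=|\{i: c(p_i)\ne c(p_{i+1})\}|.$$

A *schedule* is a sequence in which every job occurs exactly once.

> **(P)** Given $P$, setup times satisfying (A1) and (A2), and a bound $\hat k\le N-1$, find a schedule $S$ with $C(S)\le\hat k$ that minimizes $T(S)$.

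We assume that a feasible schedule exists. The choice $\hat k=N-1$ removes the bound.

The model of [5] is $s(p,q)=|t(p)-t(q)|$. One may also use different rates for heating and cooling, and take the sum or the maximum of this time and a cleaning time $\gamma(c(p),c(q))$ that has zero diagonal and satisfies the triangle inequality. In general, $s$ is the distance in an arbitrary weighted digraph in which the jobs lie on $m$ paths, each a shortest path in both directions.

An *interval* is a set of jobs of one color that are consecutive in the temperature order of that color. A *run* of a set $U$ in a schedule is a maximal contiguous part consisting of jobs of $U$. A glossary follows the appendix.

## 3 Theoretical Results

The aim of this section is the following theorem, which confines the search to polynomially many job sets.

**Theorem 3.1.** *There is a bound $W=O(m^2)$ such that every instance has an optimal schedule $S$ and a binary tree of job sets with the following properties.*

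a) *The root is $P$, the leaves are single jobs, and every other set is the disjoint union of its two children.*

b) *Every set in the tree is a union of at most $W$ intervals and has at most $W$ runs in $S$.*

*For symmetric setup times one can take $W=O(m\log m)$.*

We may assume $s(p,q)>0$ for $p\ne q$. Indeed, number the jobs by color and then by temperature, and add $\varepsilon$ times the absolute difference of the numbers to each setup time. This preserves (A1), (A2) and symmetry. For small $\varepsilon>0$, every optimal schedule of the new instance is optimal for the old one.

Fix an optimal schedule $S$. A *walk* is a sequence containing every job at least once. Deleting entries of a sequence increases neither $T$ nor $C$. Hence

$$\text{every walk }S'\text{ with }C(S')\le C(S)\text{ satisfies }T(S')\ge T(S).\tag{1}$$

The *round-trip time* $\rho(p,q):=s(p,q)+s(q,p)$ is a metric. For a job $x$, write $B(x,R):=\{p\in P:\rho(x,p)\le R\}$. For each color occurring in this ball, take its coldest and its hottest job in the ball. The *sweep* of the color goes from the former to the latter through all intermediate jobs of that color, and returns the same way. By (A2), a sweep of $B(x,R)$ has length at most $2R$. It can be inserted into a sequence at any of its jobs without adding a color change.

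Let $G$ be the directed multigraph on $P$ with a *schedule arc* from each job to its successor in $S$, and a *color arc* from each job to the next hotter job of its color. Let $w(U)$ be the number of arcs with exactly one end in $U$. Every job meets at most four arcs. Since $G$ is a union of at most $m+1$ directed paths,

$$\text{the numbers of arcs entering and leaving a set differ by at most }m+1.\tag{2}$$

We first show that $S$ rarely returns to a ball from far away, so that balls can be cut out of $G$ cheaply. We then show how to split the inside of a ball. The first step rests on a covering lemma that does not involve setup times.

**Lemma 3.2.** *Fix a base job $b_a$ in each color $a$. For a job $y$, let $\sigma(y)$ be the monotone sequence of all jobs of its color from $b_{c(y)}$ to $y$. From any finite family of sequences one can select at most $2m$, and an entry $y_E$ in each selected sequence $E$, such that the sequences $\sigma(y_E)$ together contain*

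i) *all jobs of the unselected sequences, and*

ii) *all jobs preceding $y_E$ in each selected sequence $E$.*

*Proof.* Split each color into two *sides*: the jobs colder than the base, and the others. We read the sequences entry by entry and maintain the following invariant. If a job of some side has been read, that side has exactly one *owner*. The owner is a sequence whose most recently read entry $y$ lies on the side, and $\sigma(y)$ contains all jobs of the side read so far.

As long as some non-owner has an unread entry, read its next entry $y'$. If the side of $y'$ has no owner, this sequence becomes the owner. If the current owner stands at $y$ and $y'\notin\sigma(y)$, then $\sigma(y')$ contains $\sigma(y)$, and the sequence replaces the current owner. Otherwise ownership is unchanged. In each case the invariant is preserved.

When the process stops, all non-owners have been read completely. Select the owners, with their most recently read entries. ∎

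An *excursion* from $B(x,R)$ is a contiguous part of $S$ leading from a job in the ball to the next job in the ball. Its *height* is the maximum of $\rho(x,p)$ over its jobs. It is *long* if its height exceeds $8R$.

**Lemma 3.3.** *Let $x\in P$ and $R>0$.*

a) *There are fewer than $5m^2$ long excursions from $B(x,R)$.*

b) *If $s$ is symmetric, there are fewer than $21m$.*

*Proof.* Part b) is proved in the appendix. For a), consider a long excursion $E$ from $u$ to $v$ of height $h_E$. By (A1),

$$h_E\le s(x,u)+T(E)+s(v,x),\qquad s(u,v)\le s(u,x)+s(x,v).$$

Adding these inequalities gives

$$T(E)-s(u,v)\ge h_E-2R>\tfrac34h_E.\tag{3}$$

In each color $a$, choose the base $b_a$ so that $r_a:=\rho(x,b_a)$ is minimal. Suppose there are $5m^2$ long excursions. Sort them by height and divide them into $m$ consecutive groups of size $5m$. A group with least height $h$ and greatest height $h'$ determines the range $(h,h']$. These ranges are disjoint, and at most $m-1$ of the numbers $r_a$ are positive. Hence some range $(h,h']$ contains no $r_a$. Every color $a$ occurring in that group has $r_a\le h'$, and therefore $r_a\le h$.

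Apply Lemma 3.2 to this group and modify $S$ as follows.

- Replace every unselected excursion of the group by its two end jobs. There are at least $3m$ of them, so by (3) this saves more than $\frac94mh$.
- In every selected excursion $E$, replace the part from its first job $u$ to $y=y_E$ by $(u,\sigma(y))$. With $b=b_{c(y)}$, the new part has length $s(u,b)+s(b,y)\le\rho(u,b)+s(u,y)$ by (A2) and (A1). The length thus grows by at most $R+h<\frac98h$ per excursion, and by less than $\frac94mh$ in total.

The result is a walk by Lemma 3.2. Each new part has one color change if its ends differ in color and none otherwise, so $C$ has not increased. This contradicts (1). ∎

From now on let $M:=5m^2$ in general and $M:=21m$ in the symmetric case. All constants hidden in $O(\cdot)$ are absolute. The next lemma combines patching with a random cut, as is common for the geometric TSP (cf. [12]).

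**Lemma 3.4.** *For every $x\in P$ and $R>0$ there is an $R'\in[R/2,R]$ with $w(B(x,R'))=O(M)$.*

*Proof.* Remove from $S$ the inner jobs of the long excursions, and the jobs before the first and after the last visit to $B(x,R)$. At most $M$ contiguous pieces remain. They lie in $B(x,8R)$, cover $B(x,R)$, and have their ends in $B(x,R)$.

To bound their length, mark one job in the pieces for each color occurring in them. Shorten the pieces within $S$ to their end jobs and marked jobs. At each marked job, insert the sweep of $B(x,8R)$ of its color. This gives a walk with no additional color changes. The shortened pieces have at most $M+m$ steps, and each step and each sweep has length at most $16R$. By (1), the original pieces have total length at most $16(M+2m)R$.

Take the pieces together with the upward halves of the sweeps of $B(x,R)$. These are at most $M+m$ directed paths in $G$, with ends in $B(x,R)$ and total length $O(MR)$. They contain all but at most $2(M+m)$ of the arcs that meet $B(x,R)$.

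Consider one of these paths, of length $L$. Along an arc $(p,q)$, the function $s(x,\cdot)$ increases by at most $s(p,q)$. At both ends of the path its value lies in $[0,R]$. Its total variation along the path is therefore at most $2L+R$. The same bound holds for $s(\cdot,x)$, which decreases by at most $s(p,q)$ along the arc. Thus the sum of $|\rho(x,p)-\rho(x,q)|$ over the arcs of all the paths is $O(MR)$.

Choose $R'$ uniformly from $[R/2,R]$. An arc $(p,q)$ has exactly one end in $B(x,R')$ with probability at most $2|\rho(x,p)-\rho(x,q)|/R$. The expectation of $w(B(x,R'))$ is therefore $O(M)$. ∎

The bound $O(MR)$ on the length inside a ball is too weak for the exponent $O(m^2)$. We improve it to $O(mR)$ by subtracting a potential.

**Lemma 3.5.** *Let $Z=B(x,R)$. There are a set $A$, consisting of all but at most $m-1$ of the arcs of $G$ inside $Z$, and weights $\ell\ge0$ on $A$ such that*

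i) *the total weight of $A$ is at most $4mR$, and*

ii) *the weight of every directed cycle in $A$ is at least its total setup time.*

*Proof.* View the schedule arcs inside $Z$ as undirected edges between colors, and let $F$ be a maximal forest among them. Let $A$ consist of the arcs inside $Z$ that are not in $F$.

Let $K\subseteq A$ have equal in-degree and out-degree at every job. We claim that its total setup time $s(K)$ is at most $4mR$. Let $K_1$ be its schedule arcs, $K_2$ its color arcs, and $\overline{K_2}$ the reversals of the latter. Starting from the arcs of $S$, remove $K_1$, add $\overline{K_2}$, and add all sweeps of $Z$.

The difference between out-degree and in-degree is unchanged at every job. The new multigraph is weakly connected, because the ends of each removed arc are joined through the sweeps and $F$. It therefore has an Euler trail from the first to the last job of $S$. This trail is a walk, and none of the added arcs changes color. By (1), $s(K_1)\le s(\overline{K_2})+2mR$. The sweeps contain $K_2$ and $\overline{K_2}$, so

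$$s(K)\le s(K_2)+s(\overline{K_2})+2mR\le4mR.$$

By integrality, every circulation on $A$ with arc values in $[0,1]$ has cost at most $4mR$. Linear programming duality gives a potential $\pi:Z\to\mathbb R$ for which the weights

$$\ell(p,q):=\max\{0,\ s(p,q)+\pi(p)-\pi(q)\}$$

satisfy i). The potential cancels along a cycle, which gives ii). ∎

We now find balanced cuts. Starting from a smallest ball follows Smith and Wormald [13]. The use of a random radius and a random order of centers is due to Călinescu, Karloff and Rabani [14].

**Lemma 3.6.** *For every set $X$ of $\nu\ge3$ jobs there is a set $V\subseteq P$ with*

$$\tfrac18\nu\le|V\cap X|\le\tfrac78\nu\qquad\text{and}\qquad w(V)=O(M+m\log\nu).$$

*Proof.* Let $R$ be minimal such that some ball $B(x,R)$ contains at least $\nu/2$ jobs of $X$. Then $R>0$. Lemma 3.4 gives a ball $Z$ around $x$ with radius in $[R,2R]$ and $w(Z)=O(M)$. Apply Lemma 3.5 to $Z$, so that $A$ has total weight at most $8mR$. Let $d$ be the directed distance in $(Z,A)$ with respect to $\ell$, which may be infinite. By ii) and (A1), we have $d(z,p)+d(p,z)\ge\rho(z,p)$.

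For $z\in X\cap Z$ consider the sets

$$\{p\in Z:d(z,p)\le R/3\}\qquad\text{and}\qquad\{p\in Z:d(p,z)\le R/3\}.$$

Their intersection lies in $B(z,2R/3)$, so it contains fewer than $\nu/2$ jobs of $X$. Hence one of the two sets contains fewer than $3\nu/4$ jobs of $X$. There is a set $Y\subseteq X\cap Z$ of at least $\nu/4$ *centers* for which the same alternative holds. Assume it is the first one. The second is handled in the same way with all arcs reversed.

Choose a uniformly random order $z_1,z_2,\dots$ of $Y$ and, independently, a uniform $\theta\in[0,R/3]$. Put

$$V_j:=\{p\in Z: d(z_i,p)\le\theta\text{ for some }i\le j\}.$$

Suppose $(p,q)\in A$ leaves some $V_j$, and let $z$ be the first center with $d(z,p)\le\theta$. Then

$$d(z,p)\le\theta<d(z,q)\le d(z,p)+\ell(p,q).$$

Moreover, $z$ precedes all other centers that are at least as close to $p$. For the $i$-th closest center, these two events occur together with probability at most $3\ell(p,q)/(iR)$. Summing over centers and arcs, we can fix an outcome in which at most $24m(1+\ln\nu)$ arcs of $A$ leave any of the sets $V_j$.

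The last of these sets contains $Y$, and each step adds fewer than $3\nu/4$ jobs of $X$. So the first set $V=V_j$ with $|V\cap X|\ge\nu/8$ exists and satisfies $|V\cap X|\le7\nu/8$. At most $24m(1+\ln\nu)+m+w(Z)$ arcs of $G$ leave $V$. The claim follows from (2). ∎

It remains to apply these cuts recursively, by the scheme familiar from the approximation of treewidth (cf. [15]).

*Proof of Theorem 3.1.* Choose $W=O(M+m\log m)$ with $W\ge\max\{16,2m\}$ so large that Lemma 3.6 gives $w(V)\le\nu/8$ whenever $\nu\ge(W-4)/4$. We show that every set $U$ with $|U|\ge2$ and $w(U)\le W$ splits into two nonempty sets with $w\le W$. Since $w(P)=0$, this produces a tree as in a).

If $w(U)\le W-4$, split off any single job. Otherwise let $X$ consist of the jobs of $U$ that are joined by an arc to $P\setminus U$. Then $\nu=|X|\ge(W-4)/4$. Take $V$ from Lemma 3.6. Both $U\cap V$ and $U\setminus V$ contain at least $\nu/8$ jobs of $X$. An arc with exactly one end in one of these parts is counted by $w(V)$ or joins that part to $P\setminus U$. Each part therefore has

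$$w\le w(V)+w(U)-\nu/8\le W.$$

Finally, a set that meets a path of $G$ in $j$ separate stretches cuts at least $2j-2$ of its arcs. A set with $w(U)\le W$ thus has at most $W/2+1\le W$ runs and consists of at most $W/2+m\le W$ intervals. This is b). ∎

## 4 A Dynamic Programming Algorithm

The tree of Theorem 3.1 depends on the unknown optimal schedule, so the algorithm considers all sets that could occur in it. A *state* is a triple $(U,\Pi,k)$, where

- $U$ is a nonempty union of at most $W$ intervals,
- $\Pi$ is a set of at most $2W$ mutually disjoint ordered pairs $(p,q)$ of jobs of $U$, with $p=q$ allowed, and
- $k\in\{0,\dots,\hat k\}$.

A *realization* of the state is a partition of $U$ into sequences, one from $p$ to $q$ for each $(p,q)\in\Pi$, with $k$ color changes in total. The *value* of a state is the least number obtainable by the following rules, or $\infty$ if there is none. A rule applies only if its result is a state.

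1. **Start.** The state $(\{p\},\{(p,p)\},0)$ obtains $0$.
2. **Union.** For disjoint $U_1,U_2$, the state $(U_1\cup U_2,\Pi_1\cup\Pi_2,k_1+k_2)$ obtains the sum of the values of $(U_1,\Pi_1,k_1)$ and $(U_2,\Pi_2,k_2)$.
3. **Link.** Replace two distinct pairs $(p,q),(p',q')$ of a state by $(p,q')$, and increase $k$ by one if $c(q)\ne c(p')$. The new state obtains the old value plus $s(q,p')$.

There are $N^{O(W)}$ states. We evaluate them by increasing $|U|$ and, for equal $|U|$, by decreasing $|\Pi|$. This takes $N^{O(W)}$ steps, and setup times are only added and compared.

By induction over the rules, every finite value is the total length of a realization, which can be recovered by backtracking. Conversely, let $S$ and the tree be as in Theorem 3.1. The runs of a tree set $U$ in $S$ realize a state, and we claim that its value is at most their total length. For a leaf this is rule 1. For any other set, the runs arise from the at most $2W$ runs of its children by one union followed by links, so the claim follows by induction. At the root we obtain a state $(P,\{(p,q)\},C(S))$ of value at most $T(S)$. A state of the form $(P,\{(p,q)\},k)$ with least value therefore gives an optimal schedule.

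**Corollary 4.1.** *Problem (P) can be solved in time $N^{O(m^2)}$, and in time $N^{O(m\log m)}$ if the setup times are symmetric.*

Since $W$ does not depend on $\hat k$, one computation with $\hat k=N-1$ gives the whole Pareto front of $T$ and $C$. Moreover, every walk to which we apply (1) has the same first and last job as $S$. The results therefore also hold when these two jobs are prescribed. Trying all pairs and adding the closing setup solves the asymmetric TSP under (A1) and (A2) within the same time bounds.

## 5 A Matching Lower Bound

In this section we show that a schedule can be forced to return to one small ball $\Omega(m^2)$ times, and that each of these passes can carry information.

**Theorem 5.1.** *Unless ETH fails, there is no function $f$ such that (P) can be solved in time $f(m)N^{o(m^2)}$. This holds even for $\hat k=N-1$.*

We use the three-dimensional case of a theorem of Marx and Sidiropoulos [16]. Consider constraint satisfaction instances $I$ with one variable for each point of the grid $\{1,\dots,n\}^3$ and a list of allowed value pairs for each grid edge. *Unless ETH fails, their satisfiability cannot be decided in time $f(n)|I|^{o(n^2)}$ for any function $f$.*

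Let such an instance be given, with integer values and nonempty lists. Put

$$g:=6n+1,\qquad\kappa:=6(3n^2+n),\qquad\text{so that}\quad g^2=2\kappa+1.$$

**Inequalities.** Place the variable at $(i,j,k)$ on *level* $2(i+j+k)$. For each grid edge, introduce a variable on the level between its ends, whose values are the allowed pairs. We require it to agree with the variables at both ends. Each such requirement is an equation $\varphi(\xi)=\psi(\eta)$, where $\varphi,\psi$ are integer functions and the variable $\xi$ lies one level above $\eta$. We write it as the two inequalities $\varphi(\xi)\le\psi(\eta)$ and $-\varphi(\xi)\le-\psi(\eta)$.

Each level has at most $3n^2$ variables, and each variable shares at most six inequalities with each neighboring level. Add variables with a single value until each of the levels $0,\dots,g$ has exactly $3n^2+n$ variables. Then add inequalities with $\varphi=\psi=0$ until each variable shares exactly six with each neighboring level. There are now $\kappa$ inequalities between any two consecutive levels, and levels $0$ and $g$ contain only single-valued variables. The system is solvable if and only if $I$ is.

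We build a weighted digraph $D$ whose vertices are the jobs. An *edge* means two opposite arcs of equal length.

**Lines.** For $\lambda=1,\dots,g$, the *line* $Q_\lambda$ is a path of unit edges of the form

$$\text{head},\ \text{spacer},\ \text{gate},\ \text{spacer},\ \dots,\ \text{gate},\ \text{spacer},\ \text{tail}.$$

A *gate* consists of two consecutive jobs. Head, tail and spacers are single jobs. The gates form $\kappa$ consecutive *zones*, one for each inequality $\varphi(\xi)\le\psi(\eta)$ with $\xi$ on level $\lambda$ and $\eta$ on level $\lambda-1$. This zone contains two *groups* of gates:

- an *out-gate* with key $\varphi(\alpha)$ for each value $\alpha$ of $\xi$, and
- an *in-gate* with key $\psi(\beta)$ for each value $\beta$ of $\eta$.

The gates of the zone are sorted by key, with out-gates first in case of ties. Thus

$$\text{the out-gate of }\alpha\text{ precedes the in-gate of }\beta\iff\varphi(\alpha)\le\psi(\beta).\tag{4}$$

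The head and the jobs of in-gates are *entry jobs*. The tail and the jobs of out-gates are *exit jobs*. The line $Q_1$ has exactly $g^2$ entry jobs, and $Q_g$ has exactly $g^2$ exit jobs.

**Arcs between lines.** For $1\le\lambda<g$, every variable on level $\lambda$ has six groups of out-gates in $Q_\lambda$ and six groups of in-gates in $Q_{\lambda+1}$. Arrange these groups in a list

$$\text{tail of }Q_\lambda,\ \ I_1,\ O_1,\ \dots,\ I_\kappa,\ O_\kappa,\ \ \text{head of }Q_{\lambda+1}.\tag{5}$$

Here the $I_j$ are groups of in-gates, the $O_j$ are groups of out-gates, and the twelve groups of each variable are consecutive. In this list, head and tail each count as a group with one gate whose two jobs coincide.

For any two consecutive groups, join the second job of every gate in the earlier group to the first job of every gate in the later group. Use a unit arc directed from $Q_\lambda$ to $Q_{\lambda+1}$. Omit the arc if the two gates represent different values of the same variable.

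**Return routes.** For $1\le i,j\le g$, add three jobs $u_{ij},y_{ij},v_{ij}$. Let $N_0$ be the total number of jobs now present. Put $L_0:=0$ and $L_i:=N_0g^{4i}$ for $i\ge1$. The following arcs and edges have *scale* $i$:

- *Route arcs* of length $L_i$ lead from every exit job of $Q_g$ to $u_{ij}$, from $u_{ij}$ to $y_{ij}$, from $y_{ij}$ to $v_{ij}$, and from $v_{ij}$ to every entry job of $Q_1$.
- Edges of length $L_i/g$ form the two *rows* $(u_{i1},\dots,u_{ig})$ and $(v_{i1},\dots,v_{ig})$.
- For $i\ge2$, an edge of length $2(L_i-L_{i-1})$ joins $y_{i-1,j}$ and $y_{ij}$. Over all scales, these edges form the *columns* $(y_{1j},\dots,y_{gj})$.

The digraph $D$ is strongly connected. Let $s$ be its distance function. Every line, row and column is one color, with temperatures increasing along it. This gives $4g$ colors.

**Lemma 5.2.** *These setup times satisfy (A1) and (A2).*

*Proof.* Distances satisfy (A1). For (A2), it suffices to show that leaving a color and returning to it is longer than moving along it. For a line, such a detour uses a route arc, of length more than $N_0$. For a row of scale $i$, it has length at least $2L_i$, while the whole row is shorter than $L_i$. A detour that leaves a column at $y_{ij}$ and returns at $y_{i'j}$ enters and leaves the $v$-row of scale $i$ and the $u$-row of scale $i'$. Its length is at least $2L_i+2L_{i'}$, compared with $2|L_i-L_{i'}|$ along the column. ∎

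Put $\tau:=4g(L_1+\dots+L_g)+N_0-4g^2$.

**Lemma 5.3.** *A closed directed walk in $D$ through all jobs has length at most $\tau$ if and only if it is a Hamiltonian cycle using no edge of a row or column.*

*Proof.* Such a cycle has $4g$ route arcs of each scale and $N_0-4g^2$ unit arcs, so its length is $\tau$.

Conversely, take a closed walk through all jobs of length at most $\tau$. We show by downward induction on $i$ that it uses exactly $4g$ route arcs of scale $i$ and no edge of scale $i$. If this holds for all larger scales, the walk spends at most $4gL_i+8gL_{i-1}+N_0$ on scale $i$.

Every visit to a job $y_{ij}$ arrives and departs by arcs of scale $i$. Arriving along the column costs $2(L_i-L_{i-1})$. Arriving from $u_{ij}$ accounts for $2L_i$, since the walk enters the $u$-row as often as it leaves it. The same applies to departures. Each visit thus accounts for at least $4(L_i-L_{i-1})$, not counting row edges. After one visit to each of $y_{i1},\dots,y_{ig}$, the remaining allowance is at most

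$$12gL_{i-1}+N_0<L_i/g.$$

Hence no row edge of scale $i$ is used, and each $y_{ij}$ is visited once. Without row edges, every visit to $u_{ij}$ is followed by $y_{ij}$, and every visit to $v_{ij}$ is preceded by $y_{ij}$. So the three jobs are visited once, consecutively. This completes the induction.

At most $N_0-4g^2$ unit arcs remain. The walk therefore has at most $N_0$ arcs and is a Hamiltonian cycle. ∎

**Lemma 5.4.** *A Hamiltonian cycle as in Lemma 5.3 exists if and only if the inequalities have a solution.*

*Proof.* Take such a cycle. It passes through each spacer from one neighbor to the other. Call a gate *open* if the cycle does not use the edge between its two jobs. Each job of an open gate uses exactly one arc outside its line, as do head and tail. The other jobs of the line use none.

Cutting a line at its open gates gives segments that the cycle traverses from an entry job to an exit job. The head is an entry job. Consequently, the open gates alternate along the line between out-gates and in-gates, beginning with an out-gate.

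The tail in (5) uses exactly one arc to $I_1$, so $I_1$ has exactly one open gate. This gate uses exactly one arc from $O_1$, and so on. Every group in (5) thus has exactly one open gate, and the twelve open gates of a variable represent the same value. On levels $0$ and $g$, each group consists of one gate. These gates are open, because the $g^2$ return routes use all entry jobs of $Q_1$ and all exit jobs of $Q_g$.

Every zone therefore has one open out-gate and one open in-gate. By alternation, the out-gate comes first. By (4), the represented values solve the inequalities.

Conversely, given a solution, open the gates that represent it. By (4) they alternate as above, so every line splits into $g^2$ segments, each with an entry job at one end and an exit job at the other. The arcs between consecutive open gates in the lists (5) join the segments into $g^2$ disjoint paths from $Q_1$ to $Q_g$ that cover all lines. Connect these paths cyclically through the $g^2$ return routes. ∎

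*Proof of Theorem 5.1.* To pass from closed walks to schedules, add two jobs of two new colors. Join both to the head of $Q_1$ by edges of length $\tau+1$. This preserves (A1) and (A2). A directed walk through all jobs of length at most $3\tau+2$ uses the new edges only twice, so it starts and ends at the two new jobs. Hence a schedule with $T\le3\tau+2$ exists if and only if $D$ has a closed walk through all its jobs of length at most $\tau$. By Lemmas 5.3 and 5.4, this holds if and only if $I$ is satisfiable.

The construction takes polynomial time and uses $m=4g+2=24n+6$ colors. An $f(m)N^{o(m^2)}$ algorithm for (P) would therefore contradict the theorem of Marx and Sidiropoulos. ∎

## 6 Outlook

Under ETH, the optimal exponent of $N$ for problem (P) is $\Theta(m^2)$. It is natural to ask whether the assumptions can be relaxed.

Without (A1), two colors are already NP-hard. Take the two sides of a bipartite graph as colors. Use positive additive setups within each side, setup $0$ along edges, and setup $1$ for the remaining pairs. A schedule of length $0$ is then a Hamiltonian path.

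It is also essential that (A2) holds for both heating and cooling.

**Proposition 6.1.** *If (A2) is required only for $t(p)<t(q)<t(u)$, then (P) is NP-hard for $m=2$ and $\hat k=N-1$.*

*Proof.* We reduce from the Hamiltonian cycle problem in a strongly connected digraph $H$ on $\{1,\dots,n\}$. Put $L_i:=5^in$. The two colors, in increasing temperature, are $(z_n,\dots,z_1)$ and $(y_1,\dots,y_n)$. The arcs of scale $i$ are $z_i\to y_i$ of length $L_i$ and, for $i\ge2$, the arcs $z_i\to z_{i-1}$ and $y_{i-1}\to y_i$ of length $L_i-L_{i-1}$. Add a unit arc $y_i\to z_j$ for each arc $(i,j)$ of $H$, and let $s$ be the resulting distance.

Leaving the first color at $z_i$ costs more than following it to $z_1$. Entering the second color at $y_i$ costs more than following it from $y_1$. So the weakened (A2) holds.

Consider a directed walk through all jobs of length at most $n+L_1+\dots+L_{n-1}$. It cannot use an arc of scale $n$, so it starts at $y_n$ and ends at $z_n$. For $i<n$, it must leave $z_i$ and enter $y_i$ by arcs of scale $i$. Two such arcs cost at least $\frac85L_i>n+L_1+\dots+L_i$. By downward induction, the walk uses $z_i\to y_i$ once and no other arc of scale $i$. Its unit arcs therefore form a Hamiltonian cycle of $H$. Conversely, every Hamiltonian cycle of $H$ gives such a walk. ∎

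Two questions remain. We do not know whether the factor $\log m$ is needed in the exponent for general symmetric setup times. Also, the constant in our bound $W$ is too large for direct use. Determining the least valid $W$ for two or three colors would show whether the algorithm can be made practical.

## A Appendix

*Proof of Lemma 3.3 b).* Let $s$ be symmetric, so that $\rho=2s$, and suppose there are at least $21m$ long excursions. For each color that has a job in $B(x,8R)$ on a long excursion, set one such excursion aside. Insert the sweep of $B(x,8R)$ of this color at that job. This costs at most $16mR$ in total.

In each of the at least $20m$ other long excursions, let $u$ be the first job and $y$ the first job outside $B(x,8R)$. Delete the jobs between them, which are covered by the sweeps. Call the now consecutive entries $u,y$ a *jump* with *outer end* $y$. We have obtained a walk with no additional color changes, in which every jump satisfies $s(x,u)\le R/2$ and $s(x,y)>4R$.

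As long as more than $4m$ jumps remain, five of them have outer ends of the same color. Three of these are traversed in the same direction, inward or outward. Denote them by $\{u_i,y_i\}$ for $i=1,2,3$, with $t(y_1)<t(y_2)<t(y_3)$. By (A2) and (A1),

$$s(y_1,y_2)+s(y_2,y_3)=s(y_1,y_3)\le s(x,y_1)+s(x,y_3).$$

Hence $s(y_i,y_2)\le s(x,y_i)$ for some $i\in\{1,3\}$. Reverse the part of the walk between the jumps $\{u_i,y_i\}$ and $\{u_2,y_2\}$. This replaces them by the steps $\{u_i,u_2\}$ and $\{y_i,y_2\}$ and keeps all other jumps, possibly reversed. Since $c(y_i)=c(y_2)$, the number of color changes does not increase. The length decreases by at least

$$\bigl(s(x,y_i)+s(x,y_2)-R\bigr)-\bigl(R+s(x,y_i)\bigr)>2R.$$

Starting with at least $20m$ jumps, we can do this $8m$ times and save more than $16mR$. This contradicts (1). ∎

## Glossary

| Symbol | Meaning |
|---|---|
| $P$, $N$, $m$ | set of jobs, number of jobs, number of colors |
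| $t(p)$, $c(p)$ | temperature and color of $p$ |
| $s(p,q)$, $\rho(p,q)$ | setup time and round-trip time |
| $T$, $C$ | length and number of color changes of a sequence |
| $\hat k$ | bound on the number of color changes |
| $B(x,R)$ | jobs within round-trip time $R$ of $x$ |
| $G$ | multigraph of schedule arcs and color arcs |
| $w(U)$ | number of arcs of $G$ with exactly one end in $U$ |
| $M$ | bound on the number of long excursions |
| $W$ | bound on the number of intervals and runs of a tree set |
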